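# Identifying Node Selecting Tree Transducers without State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carme, Lemay, and Niehren showed how to identify deterministic node selecting tree transducers (NSTTs) in polynomial time and data from completely annotated examples. Their argument rests on the correctness of the state merging algorithm RPNI. We give a direct proof that assumes no result of learning theory. The learner runs the Myhill–Nerode construction on its sample, and the characteristic sample holds a witness for each distinction that this construction makes on the target. All subroutines reduce to the emptiness test for tree automata.

**Keywords:** grammatical inference, tree automata, node queries, characteristic samples.

## 1 Introduction

Extracting data from a Web page amounts to selecting nodes of a tree. A user can describe the intended selection by marking all wanted nodes in a few pages, and leave it to a learning algorithm to find the query.

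Carme, Lemay, and Niehren [4] represent such queries by tree automata that read trees together with their marks, called *node selecting tree transducers* (NSTTs). Their main result [4, Theorem 2] is that deterministic NSTTs can be identified in polynomial time and data from completely annotated examples. The proof simulates RPNI for trees [14, 15] on an exponentially large implicit sample, with an ambiguity test for every attempted merge. The convergence of the learner and the construction of characteristic samples are both imported from the analysis of RPNI.

This paper proves the theorem from first principles. The Myhill–Nerode construction builds an automaton by asking polynomially many questions of the form "does some context separate these two trees?". A correct sample can never produce a false *yes*, and two examples suffice to force a true *yes*. Once these examples are present, the construction runs on the sample exactly as it runs on the target. The argument needs no merging, no restoring of determinism, no order on trees with least representatives, and no notion of a structurally complete sample.

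**Related Work.** The proofs known to us, in [4] and in its continuations [3, 10, 13], go through RPNI. From [4] we take the observation that an example refutes all other annotations of its tree. The remaining ideas also have a history. Creating a state only when the data distinguish it from all earlier ones, and falling back on a trivial automaton in case of failure, go back to Gold [7]; the loop we use is the closing step of Angluin's algorithm [1]. Making a learner replay a fixed computation is the method of Goldman and Mathias [8]. Closest in style is the work of Löding and Walukiewicz [11] on co-Büchi automata, where a passive learner follows an idealized algorithm step by step. We test functionality by squaring, as in [2], and store examples as DAGs, as in [12]. Our contribution is the short proof for NSTTs that results from combining these ideas.

## 2 Trees and Node Queries

Fix a finite alphabet $\Sigma$ of binary symbols and constants, with at least one constant. Let $\Gamma=\Sigma\times\mathsf{Bool}$, with arities inherited from $\Sigma$. An *annotated tree* is a tree over $\Gamma$. We write it as $t\times\beta$, where $t$ is its *underlying tree* over $\Sigma$ and $\beta$ is a Boolean tree of the same shape, and we call it an *annotation* of $t$. Nodes marked $\mathsf{true}$ are *selected*. A *query* $q$ maps each tree $t$ over $\Sigma$ to a Boolean tree $q(t)$ of the same shape.

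A *context* $c$ is a tree over $\Gamma\cup\{\Box\}$, where $\Box$ is a new constant that may occur any number of times. Replacing every $\Box$ by $u$ gives $c[u]$.

Algorithms store trees as directed acyclic graphs (DAGs). We write $\|X\|$ for the number of distinct subtrees of a tree, or of a finite set of trees, $X$. One bottom-up pass identifies the equal subtrees in a DAG. This reduces it to $\|X\|$ nodes and decides equality of trees in polynomial time.

## 3 Tree Automata

A *tree automaton* $B$ has finitely many states, some of them final, and rules $a\to p$ and $f(p_1,p_2)\to p$. Its language $L(B)$ consists of the trees that the rules rewrite to a final state. It is *deterministic* if each left-hand side has at most one rule, and *complete* if each has at least one. If it is both, $B(u)$ denotes the state reached on $u$.

We use the usual constructions [5]: completion by one sink state, intersection by product, union by disjoint sum, and complementation of a complete deterministic automaton by exchanging final and nonfinal states.

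A finite set $X$ of trees is recognized by a deterministic automaton $\mathsf{aut}(X)$ with $\|X\|$ states. Its states are the subtrees of $X$, each subtree evaluates to itself, and the members of $X$ are final. If $X$ is over $\Sigma$, then letting $\mathsf{aut}(X)$ ignore Booleans gives a deterministic automaton for the set of all annotations of members of $X$.

**Lemma 1.** *Given an automaton $B$ with $r$ states, one can decide in polynomial time whether $L(B)$ is empty and, if it is not, compute some $s\in L(B)$ with $\|s\|\le r$.*

*Proof.* As long as some rule has all its argument states marked and its target unmarked, mark the target. Create for it one DAG node, labeled by the symbol of the rule and pointing to the nodes of the arguments. The node of a marked state represents a tree that reaches this state. Conversely, by induction on trees, every state reached by a tree is eventually marked. Return the node of a marked final state, if there is one. ∎

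Let $P$ and $N$ be disjoint sets of annotated trees. A context $c$ *separates $u$ and $v$ in $(P,N)$* if one of $c[u],c[v]$ lies in $P$ and the other in $N$. If such a context exists, $u$ and $v$ are *separated*. No tree is separated from itself.

**Lemma 2.** *Let $P$ and $N$ be given by complete deterministic automata $B$ and $B'$ with $r$ and $r'$ states. One can decide in polynomial time whether $u$ and $v$ are separated in $(P,N)$ and, if they are, compute a separating context $c$ with $\|c\|\le rr'$.*

*Proof.* Add the rule $\Box\to(B(u),B'(v))$ to the product of $B$ and $B'$. The resulting automaton evaluates $c$ to $(B(c[u]),B'(c[v]))$, so it accepts $c$ exactly when $c[u]\in P$ and $c[v]\in N$. Apply Lemma 1, and repeat with $u$ and $v$ exchanged. ∎

## 4 Node Selecting Tree Transducers

A set of annotated trees is *functional* if it contains at most one annotation of each tree.

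**Definition 1** ([4]). *An NSTT is an automaton $A$ over $\Gamma$ with $L(A)$ functional. Its query $q_A$ is given by $q_A(t)=\beta$ if $t\times\beta\in L(A)$. If $A$ accepts no annotation of $t$, then $q_A(t)$ is everywhere $\mathsf{false}$. Two NSTTs are equivalent if their queries are equal.*

**Lemma 3.** *(a) Whether an automaton over $\Gamma$ is an NSTT is decidable in polynomial time.*

*(b) Given an NSTT $B$ with $r\ge1$ states and a tree $t$, one can compute $t\times q_B(t)$ in polynomial time, and $\|t\times q_B(t)\|\le r\|t\|$.*

*Proof.* (a) A tree over $\Sigma\times\mathsf{Bool}\times\mathsf{Bool}$ is a pair of annotations of one tree. Run a copy of the automaton on each annotation, and keep one more bit recording whether they differ somewhere in the current subtree. Accept if both copies accept and the bit is set. This product has empty language exactly when the given language is functional, so Lemma 1 applies.

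(b) Intersect $B$ with the automaton for all annotations of $t$, and apply Lemma 1 to the product, which has $r\|t\|$ states. If a tree is found, it is $t\times q_B(t)$. Otherwise mark all nodes of $t$ by $\mathsf{false}$. ∎

## 5 Inducing NSTTs

### 5.1 The Learning Model

A *sample* $S$ is a finite set of annotated trees, called completely annotated examples. It is *consistent* with an NSTT $A$ if $q_A(t)=\beta$ for all $t\times\beta\in S$.

**Definition 2.** *Deterministic NSTTs are* identifiable in polynomial time and data *if there are polynomial time functions $\mathsf{learner}$, from samples to deterministic NSTTs, and $\mathsf{char}$, from deterministic NSTTs to samples, such that for every deterministic NSTT $A$:*

1. *$\mathsf{char}(A)$ is consistent with $A$;*
2. *$\mathsf{learner}(S)$ is equivalent to $A$ for every sample $S\supseteq\mathsf{char}(A)$ consistent with $A$.*

Following [6], the model of [4] asks for a learner in polynomial time and for $\mathsf{char}$ in polynomial space. Definition 2 provides both. It also provides them if trees are written out as terms and space means working space, since a term is a DAG and a DAG can be unfolded by depth-first search. It does not bound the length of the unfolded terms, and Section 6 shows that no learner achieves a polynomial bound on that length.

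For a sample $S$, let $S^+$ be the set of its examples that select at least one node. Let $S^-$ be the set of all other annotations of the trees underlying $S$. By the constructions of Section 3, complete deterministic automata for these two disjoint sets can be computed from $S$ in polynomial time.

### 5.2 Building an Automaton from Separations

The following procedure takes disjoint sets $P,N$ of annotated trees. Its states are themselves trees, so $f(k_1,k_2)$ can be read both as a tree and as the left-hand side of a rule.

```
build(P, N):
  K := empty list
  while some tree a or f(k1, k2), with a, f in Γ and k1, k2 in K, is untreated:
      let u be the first such tree, and declare it treated
      if u is separated in (P, N) from all members of K: append u to K
      add the rule u → k, for the first k in K not separated from u
  return the automaton with states K, these rules, and final states K ∩ P
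```

The first untreated tree is chosen by root label, and then by the positions of $k_1$ and $k_2$ in $K$. The state $k$ always exists, since $u$ is not separated from itself. The list $K$ is closed under subtrees, and its members are pairwise separated. If its length stays at most $r$, the loop stops after at most $|\Gamma|r^2$ rounds, every treated tree has $\|u\|\le r+1$, and the output is complete and deterministic.

Let $L$ be a language over $\Gamma$ recognized by a complete deterministic automaton $D$ with $m$ states, and let $\overline L$ be its complement. We call the execution of $\mathsf{build}(L,\overline L)$ the *ideal run*.

**Proposition 1.** *The ideal run stops with $|K|\le m$ and returns an automaton for $L$.*

*Proof.* Write $u\sim v$ if $u$ and $v$ are not separated in $(L,\overline L)$, that is, if $c[u]\in L\Leftrightarrow c[v]\in L$ for all $c$. This equivalence is a congruence, because $c[f(\Box,w)]$ and $c[f(w,\Box)]$ are again contexts. Since $D(u)=D(v)$ implies $u\sim v$, we always have $|K|\le m$.

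Each rule $u\to k$ satisfies $u\sim k$. By induction, every tree $s$ therefore evaluates to a state $k\sim s$. Taking $c=\Box$ shows that $s\in L$ if and only if $k\in L$, which means that $k$ is final. ∎

Let $K$ be the final list of the ideal run. For every tree $u$ treated in that run and every $k\in K$ with $u\not\sim k$, let $c_{u,k}$ be the separating context that Lemma 2 computes from $D$ and its complement. The set of *witnesses* is

$$W=K\ \cup\ \{\,c_{u,k}[u],\ c_{u,k}[k]\ \mid\ u\text{ treated},\ k\in K,\ u\not\sim k\,\}.$$

**Proposition 2.** *If $P\subseteq L$, $N\subseteq\overline L$, and $W\subseteq P\cup N$, then $\mathsf{build}(P,N)=\mathsf{build}(L,\overline L)$.*

*Proof.* Consider a pair $u,k$ tested in the ideal run. If it is separated in $(P,N)$, then it is separated in $(L,\overline L)$, by the first two inclusions. If it is separated in $(L,\overline L)$, then $c_{u,k}$ separates it in $(P,N)$, because witnesses in $L$ belong to $P$ and witnesses outside $L$ belong to $N$. So all tests have the same outcome, and the two runs coincide round by round. Their final states agree too, since $K\subseteq W$ gives $K\cap P=K\cap L$. ∎

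### 5.3 Identification in Polynomial Time and Data

**Theorem 1** (cf. [4, Theorem 2]). *Deterministic NSTTs are identifiable in polynomial time and data from completely annotated examples. Moreover, every functional sample $S$ is consistent with $\mathsf{learner}(S)$. If $A$ has $n\geq 1$ states, then $\mathsf{char}(A)$ consists of $O(|\Sigma|n^3)$ examples, each with $O(n^3)$ distinct subtrees.*

*Proof.* **The learner.** Given $S$, compute $H=\mathsf{build}(S^+,S^-)$. Return $H$ if

$$S^+\subseteq L(H)\quad\text{and}\quad L(H)\cup S\text{ is functional.}\tag{1}$$

Otherwise return $\mathsf{aut}(S)$ if $S$ is functional, and $\mathsf{aut}(\emptyset)$ if it is not. The result is always a deterministic NSTT. Under (1), $H$ accepts each example that selects a node, and accepts no competing annotation of any example. So a functional sample is consistent with the result in either case.

A context that separates two trees in $(S^+,S^-)$ must contain $\Box$, so one of the two is a subtree of an example. Hence all members of $K$ except at most one are subtrees of examples, and $|K|\le\|S\|+1$. By Lemma 2, $H$ is computed in polynomial time. So are the final tests, by running $H$ on $S^+$ and by Lemma 3(a).

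**The characteristic sample.** Let $A$ be a deterministic NSTT with $n$ states, let $q=q_A$, and put

$$L=\{\,t\times q(t)\mid q(t)\text{ selects at least one node}\,\}.$$

These are exactly the members of $L(A)$ with a selected node. Complete $A$ and add a bit that records whether a selected node has been read. This gives a complete deterministic automaton $D$ for $L$ with $m=2n+2$ states. By Definition 1, every automaton for $L$ is an NSTT equivalent to $A$. With $W$ the set of witnesses for $D$, define

$$\mathsf{char}(A)=\{\,t\times q(t)\mid t\text{ underlies a member of }W\,\}.$$

This sample is consistent with $A$. By Proposition 1 and Lemma 2, $W$ is computable in polynomial time and has at most $m+2|\Gamma|m^3$ members, each with at most $m^2+m+1$ distinct subtrees. Erasing Booleans does not increase the number of distinct subtrees. Lemma 3(b), applied to $D$, then computes each example in polynomial time, with at most $m(m^2+m+1)$ distinct subtrees.

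**Identification.** Let $S\supseteq\mathsf{char}(A)$ be consistent with $A$. Then $S^+\subseteq L$. If $s\in L$ annotates a tree $t$ underlying $S$, then $s=t\times q(t)\in S^+$; hence $S^-\subseteq\overline L$. Every witness annotates a tree underlying $S$, so $W\subseteq S^+\cup S^-$. Propositions 1 and 2 now give $L(H)=L$. Both $L$ and $S$ consist of trees of the form $t\times q(t)$, so (1) holds. The learner returns $H$, which is equivalent to $A$. ∎

### 5.4 Example

Let $\Sigma=\{f,a\}$ and let $q$ select all leaves. Write $x_1$ for $(x,\mathsf{true})$ and $x_0$ for $(x,\mathsf{false})$, order the labels as $a_1,a_0,f_1,f_0$, and take $S=\{a_1,\ f_0(a_1,a_1)\}$. Then $S^+=S$, while $S^-$ consists of $a_0$ and the seven wrong annotations of $f(a,a)$.

The context $\Box$ separates $a_0$ from $a_1$, so both become states. The tree $f_0(a_1,a_1)$ is not separated from $a_1$ and is sent to it. The seven wrong annotations are separated from $a_1$ but not from $a_0$, and are sent to $a_0$. The only final state is $a_1$, and the result is an NSTT for $q$.

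## 6 Remarks on Size

Two choices in the proof call for an explanation. Theorem 1 does not depend on this section.

**Sharing subtrees.** If examples are written out as terms, no learner has characteristic samples of polynomial total length. This obstacle is familiar for tree automata (see [9]).

For $h\ge1$, let $t_h$ be the complete binary tree of height $h$ over $\{f,a\}$. Let $s_h$ be its annotation that selects just the root. The NSTT $A_h=\mathsf{aut}(\{s_h\})$ has $h+1$ states and rules, and its query differs from that of $E=\mathsf{aut}(\emptyset)$ only on $t_h$. Some example of $\mathsf{char}(A_h)\cup\mathsf{char}(E)$ must annotate $t_h$. Otherwise this union would be consistent with both NSTTs, and the learner's output on it would be equivalent to both. As $\mathsf{char}(E)$ is finite, $\mathsf{char}(A_h)$ contains a tree with $2^{h+1}-1$ nodes for all large $h$.

**Trees without selected nodes.** The proof in [4] describes the learner's output as an automaton for the set of *all* trees $t\times q(t)$. We leave out those that select nothing, because including them can cost exponentially many states.

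Let $f,g$ be binary symbols, and let $q$ select the node at depth $n$ on the leftmost branch if this node exists and is labeled $g$. A deterministic NSTT with $n+2$ states defines $q$ by counting upwards from the selected node. Now consider the $2^n$ left combs with $n$ inner nodes labeled $f$ or $g$ and leaves labeled $a$, marked $\mathsf{false}$ everywhere. Each is correctly annotated. If two of them differ at depth $i<n$, extend both upwards by $n-i$ further comb nodes, again marked $\mathsf{false}$. Exactly one of the two results is correctly annotated. A deterministic automaton for all trees $t\times q(t)$ thus needs at least $2^n$ states.

## 7 Conclusion

Deterministic NSTTs, total or not, are identified in polynomial time and data by running the Myhill–Nerode construction on the sample. Convergence comes down to Proposition 2: a consistent sample that covers the witnesses answers every test as the target does. Functionality tests play no part in finding the automaton. They are used only at the end, to guarantee a legal and consistent output on samples that are not characteristic.
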